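# Learning Neural Operators in Polynomial Time at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that two-layer ReLU neural operators can be learned in polynomial time, without a source condition and outside the neural tangent kernel (NTK) regime. The inputs are stationary Gaussian random fields, and the outputs are observed with noise at random second-stage points. The target may have any width and output weights of both signs, provided its neurons are distinguishable at an inverse-polynomial scale. The result covers Fourier layers without bias and self-adjoint layers with bias. If no bias is too large, the algorithm attains the minimax rate $\sqrt{MD/(n_{\mathcal U}n_{\mathcal X})}$ for $M$ neurons, $D$ features, $n_{\mathcal U}$ functions and $n_{\mathcal X}$ points. With a single second-stage point, the class with biases is as hard to learn as worst-case lattice problems. Kernel methods need exponentially many observations for it, wherever the points are placed.

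## 1 Introduction

A neural operator applies trainable linear filters to an input function and passes the result through a pointwise nonlinearity. Its appeal is that the filters are found from data. This raises a basic question: if the data come from a neural operator, can an accurate one be found efficiently?

**Learning in the kernel regime.** Nguyen and Mücke (2024) analyze gradient descent for two-layer neural operators whose weights stay near their initialization. Under a source condition for the NTK, they obtain nonparametric rates and bound the number of neurons and of second-stage samples, the points at which the functions are evaluated. Related results are due to Nguyen and Mücke (2026) and Shi et al. (2026). In this regime the network behaves like a linear model with fixed features.

**Learning by empirical risk minimization.** Kovachki et al. (2024) and Reinhardt et al. (2024) prove algebraic rates for nonlinear classes. Their estimators are global minimizers of nonconvex problems, and no efficient way to compute them is known.

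**Learning two-layer networks.** Evaluated at one point, a two-layer neural operator is an ordinary two-layer network. Learning such networks from noisy Gaussian examples is cryptographically hard (Song et al., 2021; Li et al., 2024). For bias-free networks with positive output weights, polynomial algorithms were found recently (Zheng, 2026; Diakonikolas et al., 2026). With signed weights the bias-free problem is open. Known algorithms take time exponential in the width (Chen and Narayanan, 2024) or need further structure, such as linear independence (Awasthi et al., 2021). Polynomial time is possible if the learner chooses its queries (Chen et al., 2021; Liu, 2025). Correlated examples are also known to help for Boolean functions (Bshouty et al., 2005; Cornacchia et al., 2026).

**Contribution.** We show that neural operators are easier to learn than the networks they are built from. Our algorithm uses passive data and is polynomial jointly in the width, the number of features and the inverse accuracy. When no bias is too large, it recovers the filters and attains the minimax rate in both sample sizes. We know of no earlier guarantee of this kind for neural operators. Second-stage samples, which enter the NTK analysis as a discretization error, are what makes the problem tractable.

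The main new step is a nonlinear statistic of the kinks of an output function. Its conditional mean is close to the Fourier transform of a *positive* measure that charges every filter, whatever the signs of the output weights. We then locate the filters by recursive subspace compression. That technique goes back to tensor trains (Oseledets, 2011) and implicit moment estimation (Liu and Li, 2022; Diakonikolas and Kane, 2025; Zheng, 2026).

For self-adjoint layers, the kinks resemble a mixture of linear regressions. Fourier methods for such mixtures are due to Chen et al. (2020), and a polynomial algorithm to Cao et al. (2026). For general Fourier layers, the covariate law at a kink depends on the unknown neuron and may be singular, so we give a self-contained procedure. Its last step uses the isolation by two random coordinates that appears in Liu (2025).

**Organization.** Section 2 fixes the model. Section 3 states the results and outlines the argument. Section 4 checks the assumptions for Fourier neural operators. The appendices contain the proofs.

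## 2 Setup

Let $\mathcal X=\mathbb R^{d_x}/\mathbb Z^{d_x}$ carry the uniform measure $\rho$, and let $\mu$ be the law of a random function $u$ on $\mathcal X$. The first-stage samples $u_1,\dots,u_{n_{\mathcal U}}$ are i.i.d. from $\mu$. The second-stage samples $x_1,\dots,x_{n_{\mathcal X}}$ are i.i.d. from $\rho$, independent of the functions and shared by all of them. We observe the inputs and

$$v_{ij}=G^*(u_i)(x_j)+\epsilon_{ij}.$$

The noise variables are i.i.d., centered, independent of everything else, and have variance $\varsigma^2$. Errors are measured by $\|G\|_{L^2(\mu)}^2=\mathbb E\int G(u)(x)^2\,d\rho(x)$.

### 2.1 Two-Layer Neural Operator

We use the architecture of Nguyen and Mücke (2024) with a constant bias function:

$$G(u)(x)=\big\langle a,\ \sigma\big(B_1A(u)(x)+B_2u(x)+B_3\big)\big\rangle,\qquad a\in\mathbb R^M. \tag{2.1}$$

Here $A$ is a known linear operator with finitely many output channels, and $a,B_1,B_2,B_3$ are unknown. If $A$ returns the low Fourier modes of $u$, then $B_1A(u)$ is a trainable spectral convolution. Unless stated otherwise, $\sigma(s)=\max(s,0)$.

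### 2.2 Whitened Features

We assume that $x\mapsto(A(u)(x),u(x))$ is a centered stationary Gaussian field with known law. After removing redundant channels and whitening, it becomes a field $Z$ with $Z(x)\sim\gamma:=N(0,I_D)$. An operator of the form (2.1) is then

$$G^*(u)(x)=f(Z(x)),\qquad f=\sum_{m=1}^M a_m\sigma(p_m),\qquad p_m(z)=\langle w_m,z\rangle+t_m,\quad |w_m|=1. \tag{2.2}$$

We write $\|\cdot\|$ for the norm of $L^2(\gamma)$. By stationarity, the $L^2(\mu)$ distance between two such operators is $\|f-f'\|$. For affine functions put $\operatorname{dist}(p,p')=\min_\pm\|p\pm p'\|$, noting that $\|\langle w,\cdot\rangle+t\|^2=|w|^2+t^2$.

## 3 Main Results

### 3.1 Assumptions and Main Results

One known integer $P\ge3$ bounds all problem parameters. Running times count real arithmetic operations. Gaussian sampling, elementary functions and symmetric eigendecomposition are treated as primitives of polynomial cost.

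**Assumption 3.1 (Input Field).** There is a known unit vector $\mathbf e\in\mathbb R^{d_x}$ for which the mean-square derivative $V=\partial_{\mathbf e}Z(0)$ exists. For all unit $w$, all $x,x'$ and all $|s|\le1$,

$$\|\langle w,Z(x)-Z(x')\rangle\|_{L^2}\le P|x-x'|,\qquad \|\langle w,Z(s\mathbf e)-Z(0)-sV\rangle\|_{L^2}\le P|s|^{3/2},$$

and $\|\langle w,V\rangle\|_{L^2}\ge 1/P$. The learner can evaluate $Z(x_j)$ and $V$ for each training input.

Thus the features are mildly smooth, and no combination of them is constant in space.

**Assumption 3.2 (Target).** $G^*$ has the form (2.2), with $M,D,\varsigma\le P$ and

$$1/P\le|a_m|\le P,\qquad |t_m|\le P,\qquad \operatorname{dist}(p_m,p_l)\ge1/P\quad(m\ne l).$$

The width may greatly exceed $D$, and the filters may be linearly dependent or nearly parallel.

**Assumption 3.3 (Layer).** Either $t_m=0$ for all $m$, or $\mathbb E[Z(0)V^\top]=0$.

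The second alternative holds for self-adjoint convolution layers; see Section 4. In Theorems 3.4 and 3.5 and Corollary 3.6, the exponent $C$ depends only on $d_x$.

**Polynomial time.** Our first theorem answers the question posed in the introduction.

**Theorem 3.4.** *Suppose Assumptions 3.1–3.3 hold. Let $\varepsilon,\delta\in(0,1)$ and $n_{\mathcal U},n_{\mathcal X}\ge(P/\varepsilon\delta)^C$. There is an algorithm, running in time polynomial in $P/\varepsilon\delta$, that returns an operator $\widehat G$ of the form (2.1) such that, with probability at least $1-\delta$,*

$$\|\widehat G-G^*\|_{L^2(\mu)}\le\varepsilon .$$

**Rates of convergence.** If every neuron switches with inverse-polynomial probability, efficiency costs nothing in the rate. The additional condition below is automatic without biases.

**Theorem 3.5.** *Suppose Assumptions 3.1–3.3 hold and $t_m^2\le2\log P$ for all $m$. Let $\delta\in[1/P,1)$ and $n_{\mathcal U},n_{\mathcal X}\ge P^C$. There are absolute constants $C_0,c_0>0$ such that the following hold.*

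*(a) An algorithm with running time $P^Cn_{\mathcal U}n_{\mathcal X}$ returns an operator of the form (2.1), with $M+2$ neurons, that satisfies with probability at least $1-\delta$*

$$\|\widehat G-G^*\|_{L^2(\mu)}\le C_0\,\varsigma\sqrt{\frac{MD}{\delta\,n_{\mathcal U}n_{\mathcal X}}}+2^{-P}.$$

*It also recovers the affine functions $a_mp_m$, up to order and signs, with error at most $P^C$ times this bound.*

*(b) Let the noise be Gaussian. For every estimator there is a target of width $M$, satisfying the assumptions with $2P$ in place of $P$, on which its error is at least $c_0\varsigma\sqrt{MD/(n_{\mathcal U}n_{\mathcal X})}$ with probability at least $1/4$.*

Assumption 3.3 and the restriction to ReLU can both be dropped if the training set contains inputs of two amplitudes.

**Corollary 3.6.** *Suppose Assumption 3.1 holds and $M,D,\varsigma\le P$. Let $\sigma$ be a known $P$-Lipschitz function with $|\sigma(s)-\max(s,0)|\le P$, such as softplus, GELU or SiLU. Let*

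$$f(z)=\sum_{m=1}^M a_m\sigma(\langle b_m,z\rangle+t_m),\qquad |a_m|,|b_m|\in[1/P,P],\quad |t_m|\le P,$$

*where the directions $b_m/|b_m|$ are $1/P$-separated up to sign. If half of the training inputs are multiplied by a known factor $\Lambda\ge(P/\varepsilon\delta)^C$ before being labeled, the conclusion of Theorem 3.4 holds.*

**Spatial resolution is necessary.** Neither more accurate labels at a single point nor a better kernel can replace the algorithm.

**Theorem 3.7.** *For every $D$ there are an input field on the circle, a layer $A$ and targets $G_w$, $w\in\mathbb S^{D-1}$, that satisfy Assumptions 3.1–3.3 with $P=20D^2$ and have the following properties.*

*(a) Let the noise be Gaussian with $\varsigma=D^{-c}$, for any fixed $c>0$. Suppose all second-stage samples coincide, as when $n_{\mathcal X}=1$. If a polynomial-time algorithm learns every $G_w$ to error $1/100$ with probability $0.9$, then the lattice problem GapSVP can be solved within polynomial factors in quantum polynomial time.*

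*(b) If an estimator takes values in an $n$-dimensional space of operators chosen without the labels, then for absolute constants $c_1,C_1>0$,*

$$\sup_w\mathbb E\|\widehat G-G_w\|_{L^2(\mu)}^2\ge \tfrac1{48}-C_1(n+1)e^{-c_1D}.$$

Part (a) is a short reduction to the theorem of Li et al. (2024). Part (b) is the dimension argument of Barron (1993). It applies to kernel methods, with $n=n_{\mathcal U}n_{\mathcal X}$, and to the linearization of a neural operator at initialization, with $n$ the number of parameters.

**Remark 3.8 (Limitations).** The exponent $C$ is large, and the algorithm is not gradient descent. We do not know whether Assumption 3.3 can be removed without amplified inputs, or whether Theorem 3.4 needs the separation in Assumption 3.2. The proof uses Gaussianity throughout.

### 3.2 Outline of Proof

Put $\Gamma=\mathbb E[VV^\top]$ and $\beta_m=a_m\Gamma^{1/2}w_m$. When neuron $m$ switches near $x=0$, the slope of the output in direction $\mathbf e$ jumps by $\pm\langle\beta_m,g\rangle$, where $g=\Gamma^{-1/2}V$. A kink therefore measures one neuron, although we are not told which.

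We apply a nonlinear function to a second difference of the output. The function is chosen so that the conditional mean, given a slightly smoothed $g$, is approximately

$$\sum_m c_m\,\pi_m(0\mid g)\cos(\omega\langle\beta_m,g\rangle),\qquad c_m>0 .$$

Here $\pi_m(\cdot\mid g)$ is the conditional density of $p_m(Z(0))$, and we are free to choose $\omega$. Under Assumption 3.3, this function of $g$ is positive definite.

Next we write $g$ as a sum of many small Gaussian increments. An exponential $e^{i\langle\xi,g\rangle}$ then becomes a product of almost affine factors. We add one factor at a time and discard the directions on which an estimated positive operator is small. Positivity ensures that the exponentials belonging to the $\beta_m$ survive, and a trace bound keeps the dimension polynomial.

The resulting subspace lets us test three coordinates of $\beta_m$ at a time, which gives a short list of candidate filters. Convex regression over this list proves Theorem 3.4. Pruning the list and running Gauss–Newton steps proves Theorem 3.5(a).

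## 4 Illustration

**Fourier layers.** Let $u$ be a scalar stationary Gaussian field with zero spatial mean and $\mathbb E|\hat u_k|^2=(\tau_0^2+|k|^2)^{-r}$ for $k\neq0$, where $2r\ge d_x+3$. This includes the decay of the Burgers and Navier–Stokes initial data in Li et al. (2021). Let $A$ return the real and imaginary parts of $\hat u_ke^{2\pi i\langle k,x\rangle}$ for $0<|k|_\infty\le k_{\max}$. Then (2.1) is a Fourier neural operator with one hidden layer.

The field $Z$ consists of independent blocks. There is one rotating pair for each retained $\pm k$, and one block for the normalized high-frequency remainder of $u$. It suffices to check Assumption 3.1 on each block.

Take $\mathbf e$ proportional to $(1,L,\dots,L^{d_x-1})$, where $L=2k_{\max}+1$. Each retained pair rotates with speed $2\pi|\langle k,\mathbf e\rangle|\in[L^{-d_x},2\pi|k|]$. Before normalization, the remainder has variance at least an inverse polynomial in $k_{\max}$. Moreover,

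$$\sum_{k\ne0}|k|^{2-2r}<\infty,\qquad\sum_{k\ne0}|k|^{-2r}\min(s^4|k|^4,s^2|k|^2)=O(|s|^3).$$

These give the two upper bounds. By symmetry of the spectrum, the derivative of the normalized remainder has variance at least $1/d_x$. For fixed $d_x,r,\tau_0$, Assumption 3.1 therefore holds with $P$ polynomial in $k_{\max}$. Our results apply to arbitrary complex multipliers without bias.

**Self-adjoint layers.** Suppose $u$ is scalar and the channels of $A$ are convolutions with even kernels. Examples are real Fourier multipliers, radial kernels and the Green's operator of the periodic Poisson equation. Then $x\mapsto\mathbb E[Z(0)Z(x)^\top]$ is even. Its derivative at zero vanishes, so Assumption 3.3 allows arbitrary biases.

## Appendix A. Preliminaries

The letters $c,C$ denote positive constants. The letter $Q$ denotes a factor bounded by a fixed power of $P$. It may change from line to line and never depends on free tuning parameters.

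In the upper bounds we condition on the second-stage points. The first-stage samples with their labels are then i.i.d., and every estimate uses a fresh batch of them. By Chebyshev's inequality and a union bound, polynomially many means with polynomially bounded variances can be estimated to inverse-polynomial accuracy and failure probability from polynomially many samples. We use this without further comment.

Assumption 3.1 gives $P^{-2}I\preceq\Gamma\preceq P^2I$, and hence $P^{-2}\le|\beta_m|\le P^2$. Since the variance of $\langle w,Z(s\mathbf e)\rangle$ does not depend on $s$,

$$\mathbb E[\langle w,Z(0)\rangle\langle w,V\rangle]=0\quad\text{for all }w. \tag{A.1}$$

For $p=\langle w,\cdot\rangle+t$ with $|w|=1$, and $z\sim\gamma$, write $z_p=z-p(z)w$. This is a standard Gaussian point on the hyperplane $\{p=0\}$, independent of $p(z)$.

**Lemma A.1.** *Let $p,p'$ be affine with unit gradients and $|p(0)|\le P$. Then*

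$$\mathbb P(|p'(z_p)|\le s)\le CPs/\operatorname{dist}(p,p').$$

*Proof.* Write $p'=\langle w',\cdot\rangle+t'$. After a sign change, $b=\langle w,w'\rangle\ge0$. The variable $p'(z_p)$ is Gaussian with mean $m=t'-bt$ and variance $v^2=1-b^2$. We have $|w-w'|^2\le2v^2$ and $|t-t'|\le|m|+Pv$. Hence $\operatorname{dist}(p,p')\le CP\max(|m|,v)$.

The probability is at most $s/v$. It is also at most $2s/|m|$. This is trivial if $|m|<2s$, and otherwise the density on $[-s,s]$ is at most $1/|m|$. ∎

## Appendix B. Finding the Filters

Fix $\varepsilon,\delta\in(0,1)$. Call neuron $m$ *active* if $e^{-t_m^2/2}\ge\varepsilon$, and put $\alpha=\varepsilon/(20P)$.

**Proposition B.1.** *Suppose Assumptions 3.1–3.3 hold. With samples and time polynomial in $P/\varepsilon\delta$, one can compute a list of unit vectors such that, with probability at least $1-\delta$, every active $w_m$ is within $\varepsilon$ of the list. This remains true if the labels come from a measurable operator at uniform distance at most $(\varepsilon\delta/P)^C$ from $G^*$.*

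### B.1 A Positive Definite Statistic

Write $\widehat\nu(g)=\int e^{i\langle\xi,g\rangle}\nu(d\xi)$.

**Lemma B.2.** *Let $\Omega\ge1$ and $\tau\in(0,1)$, and let $h=(\tau/P\Omega)^C$ with $C$ large enough. Suppose each ball of radius $h^2$ around $0$ and $\pm h\mathbf e$ contains at least $h^{-8}$ second-stage points. Allow a uniform perturbation of $G^*$ of size $h^2$.*

*From one first-stage sample and any $\omega\in(0,\Omega]$, one can compute $g\sim\gamma$ and a score $S_\omega$ with $|S_\omega|\le h^{-2}$ such that*

$$\big\|\mathbb E[S_\omega\mid g=\cdot\,]-\widehat{\nu_\omega}\big\|\le\tau. \tag{B.1}$$

*Here $\nu_\omega$ is a symmetric positive measure of mass at most $2P^4\Omega$. There are vectors $q_m$ with $|q_m|\le1$ such that, for every active $m$ and every measurable $H\ge0$,*

$$\int H\,d\nu_\omega\ge\alpha\int_{-1}^1H(\omega\beta_m+sq_m)\,ds. \tag{B.2}$$

*Proof.* **Construction.** Put $\lambda=1/(2P^2\Omega)$ and $\kappa=\sqrt{1-\lambda^2}$. Draw an independent $g'\sim\gamma$ and set

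$$g=\kappa\Gamma^{-1/2}V+\lambda g'.$$

Let $\bar v(x)$ be the average label in the ball of radius $h^2$ around $x$, and let

$$\widehat Y=\big(\bar v(h\mathbf e)+\bar v(-h\mathbf e)-2\bar v(0)\big)/h .$$

Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that vanishes on $[0,1]$ and equals one on $[2,\infty)$. For a parameter $\Delta\in[h^{1/4},1/\Omega]$ define

$$X(y)=\cos(\omega y/\kappa)\,\zeta(y/\Delta),\qquad\chi(y)=X'(|y|),\qquad S_\omega=\chi(\widehat Y)/h.$$

The function $\chi$ vanishes on $[-\Delta,\Delta]$, is bounded by $C/\Delta$, and is $C/\Delta^2$-Lipschitz. In particular $|S_\omega|\le h^{-2}$.

**Conditional laws.** Abbreviate $Z=Z(0)$, $p_m=p_m(Z)$ and $r_m=\langle w_m,V\rangle$. Let $q_m=\mathbb E[g\,p_m]$, so that $|q_m|\le\kappa$. By (A.1), $p_m$ and $r_m$ are uncorrelated, and $\langle q_m,\beta_m\rangle=\kappa a_m\mathbb E[p_mr_m]=0$. Therefore, given $g$, the variables

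$$p_m\sim N\big(t_m+\langle q_m,g\rangle,\ 1-|q_m|^2\big),\qquad a_mr_m\sim N\big(\kappa\langle\beta_m,g\rangle,\ \lambda^2|\beta_m|^2\big) \tag{B.3}$$

are independent. The conditional density $\pi_m(\cdot\mid g)$ of $p_m$ is bounded by $1/\lambda$ and is $\lambda^{-2}$-Lipschitz.

**Separating the neurons.** Since $\sigma(p+r)+\sigma(p-r)-2\sigma(p)=(|r|-|p|)_+$,

$$Y:=\frac{f(Z+hV)+f(Z-hV)-2f(Z)}h=\sum_mY_m,\qquad Y_m=a_m\big(|r_m|-|p_m|/h\big)_+ .$$

The noise contributes at most $4Ph^3$ to $\widehat Y-Y$ in $L^2$. For $s\in\{0,\pm h\}$ and $|x_j-s\mathbf e|\le h^2$, the centered Gaussian $\langle w_m,Z(x_j)-Z-sV\rangle$ has standard deviation at most $2Ph^{3/2}$. By Minkowski's inequality, the rest of $\widehat Y-Y$, including the perturbation, is at most $Qh^{1/2}$ in $L^{16}$. Markov's inequality, with the 40th moment for $r_m$, shows that

$$\mathcal G=\Big\{|\widehat Y-Y|\le h^{1/4},\ \max_m|r_m|\le h^{-1/10}\Big\}$$

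satisfies $\mathbb P(\mathcal G^c)\le Qh^4$.

Let $E_m=\{|p_m|\le h^{9/10}\}$. On $\mathcal G\setminus E_m$ we have $Y_m=0$. Distinguishing whether none, one or several of the $E_m$ occur gives

$$\Big|\chi(\widehat Y)-\sum_m\chi(Y_m)\Big|\le\frac{Ch^{1/4}}{\Delta^2}\sum_m\mathbf 1_{E_m}+\frac Q\Delta\Big(\sum_{m<l}\mathbf 1_{E_m\cap E_l}+\mathbf 1_{\mathcal G^c}\Big).$$

We have $\mathbb P(E_m\mid g)\le h^{9/10}/\lambda$. On $E_m\cap E_l$, the projection of $Z$ onto $\{p_m=0\}$ satisfies $|p_l|\le2h^{9/10}$. Lemma A.1 thus gives $\mathbb P(E_m\cap E_l)\le Qh^{9/5}$. Multiplying the two bounds,

$$\mathbb E\big[\mathbb P(E_m\cap E_l\mid g)^2\big]\le Qh^{27/10}/\lambda .$$

Consequently,

$$\Big\|\mathbb E[S_\omega\mid g]-h^{-1}\sum_m\mathbb E[\chi(Y_m)\mid g]\Big\|\le Q\lambda^{-1}\Delta^{-2}h^{3/20}. \tag{B.4}$$

**A single neuron.** Using conditional independence and substituting $p_m=hs$,

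$$\begin{aligned}h^{-1}\mathbb E[\chi(Y_m)\mid g,r_m]&=\int_{|s|\le|r_m|}X'\big(|a_m|(|r_m|-|s|)\big)\,\pi_m(hs\mid g)\,ds\\&=\frac2{|a_m|}\pi_m(0\mid g)\,X(|a_mr_m|)+O\Big(\frac{hr_m^2}{\lambda^2\Delta}\Big).\end{aligned}$$

Now $X(|a_mr_m|)=\cos(\omega a_mr_m/\kappa)$ unless $|a_mr_m|\le2\Delta$. By (B.3), this exception has conditional probability at most $Q\Delta/\lambda$. Together with (B.4), this shows that $\mathbb E[S_\omega\mid g]$ is within

$$Q\lambda^{-2}\big(\Delta+\Delta^{-2}h^{3/20}\big)$$

of the function

$$\Phi(g)=\sum_m\frac{2d_m}{|a_m|}\,\pi_m(0\mid g)\cos(\omega\langle\beta_m,g\rangle),\qquad d_m=e^{-\omega^2\lambda^2|\beta_m|^2/(2\kappa^2)}\in[e^{-1/2},1].$$

Choosing first $\Delta$ and then $h$ as sufficiently high powers of $\tau/P\Omega$ makes the error at most $\tau$.

**Positivity.** By Assumption 3.3, $t_m=0$ or $q_m=0$. In both cases Fourier inversion gives

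$$\pi_m(0\mid g)=\frac{e^{-t_m^2/2}}{2\pi}\int_{\mathbb R}e^{is\langle q_m,g\rangle}e^{-(1-|q_m|^2)s^2/2}\,ds .$$

Hence $\Phi=\widehat{\nu_\omega}$, where

$$\int H\,d\nu_\omega=\sum_m\sum_\pm\frac{d_me^{-t_m^2/2}}{2\pi|a_m|}\int_{\mathbb R}H(\pm\omega\beta_m+sq_m)\,e^{-(1-|q_m|^2)s^2/2}\,ds .$$

This measure is positive and symmetric, with mass at most $MP/\lambda\le2P^4\Omega$. For active $m$ and $|s|\le1$, the weight is at least $\varepsilon/(2\pi eP)\ge\alpha$. ∎

### B.2 A Subspace of Polynomial Dimension

Set

$$N=\lceil\Omega^4P^8\rceil,\qquad s_0=(32N)^{-1/2},\qquad\eta=\alpha s_0^3,\qquad K=4P^4\Omega/\eta,$$

and apply Lemma B.2 with $\tau=\min\{\eta/4,\ \alpha/(100\sqrt K)\}$. Note that $K$ does not depend on $\tau$ or $h$.

For $\mathbf y=(y_1,\dots,y_j)\in(\mathbb R^D)^j$ put

$$\psi_{j,\xi}(\mathbf y)=\exp\big(i\langle\xi,y_1+\dots+y_j\rangle/\sqrt{2j}\big).$$

These are unit vectors in $L^2(\gamma^{\otimes j})$, and $\|\psi_{j,\xi}-\psi_{j,\xi'}\|\le|\xi-\xi'|$.

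To *split* a vector $g\sim\gamma$ at level $j$ means to draw $(\mathbf y,\mathbf y')$ from $\gamma^{\otimes 2j}$ conditioned on $\sum_{k\le j}(y_k-y_k')=\sqrt{2j}\,g$. This is an explicit Gaussian law. Unconditionally, $\mathbf y$ and $\mathbf y'$ are independent and standard Gaussian.

**Lemma B.3.** *With samples and time polynomial in $P\Omega/\varepsilon\delta$, and with probability at least $1-\delta/4$, one can compute at most $K$ real orthonormal functions $\phi_l\in L^2(\gamma^{\otimes N})$ with the following properties. They can be evaluated in polynomial time, and the function*

$$W(\xi):=\sum_l|\langle\phi_l,\psi_{N,\xi}\rangle|^2\in[0,1]$$

*satisfies $W(\Omega\beta_m)\ge3/4$ for every active $m$.*

*Proof.* Put $\omega_j=\Omega\sqrt{j/N}$. Let $T_j$ be the operator on $L^2(\gamma^{\otimes j})$ with the real symmetric kernel $\widehat{\nu_{\omega_j}}\big(\sum_k(y_k-y'_k)/\sqrt{2j}\big)$. Then

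$$\langle\phi,T_j\phi\rangle=\int|\langle\phi,\psi_{j,\xi}\rangle|^2\,\nu_{\omega_j}(d\xi),\qquad\operatorname{tr}T_j\le2P^4\Omega. \tag{B.5}$$

**The recursion.** Let $\mathrm{Aff}$ be the space of affine functions on $\mathbb R^D$, with the constant $1$ and the coordinates as orthonormal basis. Start with $\mathcal S_0=\mathbb R$. Given $\mathcal S_{j-1}$, let $(\varphi_a)$ be the product orthonormal basis of $\mathcal S_{j-1}\otimes\mathrm{Aff}$.

For each of $n$ fresh pairs $(g,S_{\omega_j})$, split $g$ at level $j$ and form the matrix with entries $S_{\omega_j}\varphi_a(\mathbf y)\varphi_b(\mathbf y')$. Let $\widehat T_j$ be the symmetrized average. Let $\mathcal S_j$ be the span of its eigenvectors with eigenvalue at least $\eta$, and $\mathcal W_j$ the span of the others. Abort if $\dim\mathcal S_j>K$. Storing the eigenvectors lets us evaluate a basis of $\mathcal S_j$ by $j$ matrix–vector products.

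The score and the split are independent given $g$. By (B.1), $\mathbb E\widehat T_j$ is therefore within $\tau$ of the compression of $T_j$ in Hilbert–Schmidt norm. Since $\mathbf y$ and $\mathbf y'$ are independent, each entry has second moment at most $h^{-4}$. There are at most $K^2(D+1)^2$ entries.

For polynomial $n$, all $N$ estimates thus have operator-norm error at most $\eta/2$, with probability at least $1-\delta/4$. On this event, $\langle\phi,T_j\phi\rangle\ge\eta/2$ for unit $\phi\in\mathcal S_j$. The trace bound gives $\dim\mathcal S_j\le K$, so the algorithm does not abort. Moreover, $\langle\phi,T_j\phi\rangle\le2\eta$ for every unit $\phi$ in the complex span of $\mathcal W_j$.

**Active neurons survive.** Fix an active $m$. Put $b=\Omega\beta_m/\sqrt{2N}$ and $\psi(y)=e^{i\langle b,y\rangle}$. Then $\psi_{j,\omega_j\beta_m}=\psi^{\otimes j}$ for every $j$. For a unit $\phi$ in the complex span of $\mathcal W_j$, (B.2) and (B.5) give

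$$2\eta\ge2s_0\alpha\,\big(|\langle\phi,\psi^{\otimes j}\rangle|-s_0\big)_+^2 .$$

So the projection of $\psi^{\otimes j}$ onto $\mathcal W_j$ has squared norm at most $4s_0^2=1/(8N)$. The projection of $\psi$ onto $\mathrm{Aff}$ has squared norm

$$(1+|b|^2)e^{-|b|^2}\ge1-|b|^4/2\ge1-1/(8N).$$

Let $\Pi_j$ be the projection onto $\mathcal S_j$. Since $\mathcal S_{j-1}\otimes\mathrm{Aff}=\mathcal S_j\oplus\mathcal W_j$,

$$\|\Pi_j\psi^{\otimes j}\|^2\ge\Big(1-\frac1{8N}\Big)\|\Pi_{j-1}\psi^{\otimes(j-1)}\|^2-\frac1{8N}.$$

After $N$ steps the squared norm is at least $3/4$. Take for $(\phi_l)$ the basis of $\mathcal S_N$. ∎

### B.3 Proof of Proposition B.1

If $D\le2$, a net of the sphere suffices, so let $D\ge3$. Take $\Omega$ to be a sufficiently large fixed power of $P/\varepsilon\delta$. If $n_{\mathcal X}\ge Ch^{-2d_x-8}/\delta$, the condition on the three balls in Lemma B.2 holds with probability at least $1-\delta/4$. Write $\nu=\nu_\Omega$ and $\xi_m=\Omega\beta_m$.

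**A test for coordinates.** For a subspace $E\subset\mathbb R^D$ and $c\in E$, define

$$I(E,c)=\int e^{-|\xi_E-c|^2/2}\,W(c+\xi_{E^\perp})\,\nu(d\xi),$$

where subscripts denote orthogonal projections. We first show that $I(E,c)$ can be estimated.

Given $(g,S_\Omega)$, obtain $\tilde g$ from $g$ by resampling its component in $E$ independently. Split $\tilde g$ at level $N$, and set

$$F=k(\mathbf y,\mathbf y')\,e^{i\langle c,\tilde g-g\rangle},\qquad k(\mathbf y,\mathbf y')=\sum_l\phi_l(\mathbf y)\phi_l(\mathbf y').$$

Then $\mathbb E|F|^2\le K$ and $\mathbb E[k\,e^{i\langle\xi,\tilde g\rangle}]=W(\xi)$. Since $g_E$ is independent of $(\mathbf y,\mathbf y')$,

$$\mathbb E\big[Fe^{i\langle\xi,g\rangle}\big]=\mathbb E\big[k\,e^{i\langle c+\xi_{E^\perp},\tilde g\rangle}\big]\ \mathbb E\big[e^{i\langle\xi_E-c,g_E\rangle}\big]=W(c+\xi_{E^\perp})\,e^{-|\xi_E-c|^2/2}.$$

Integrating over $\nu$ and using (B.1) gives $|\mathbb E[FS_\Omega]-I(E,c)|\le\sqrt K\tau\le\alpha/100$. The second moment of $FS_\Omega$ is at most $Kh^{-4}$. Averaging its real part, we can estimate polynomially many values of $I$ to accuracy $\alpha/48$, with total failure probability $\delta/4$.

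We *accept* $(E,c)$ if the estimate is at least $\alpha/16$. An accepted pair has $I(E,c)\ge\alpha/24$.

Conversely, let $m$ be active and $|c-(\xi_m)_E|\le1/8$. The function $\sqrt W$ is 1-Lipschitz. Restricting (B.2) to $|s|\le1/8$ gives

$$I(E,c)\ge\frac\alpha4\,e^{-1/32}\Big(\frac{\sqrt3}2-\frac14\Big)^2\ge\frac\alpha{12},$$

so this pair is accepted.

**The search.** Draw a uniformly random orthonormal basis $o_1,\dots,o_D$. Put $E_0=\operatorname{span}(o_1,o_2)$ and $E_l=\operatorname{span}(o_1,o_2,o_l)$ for $l\ge3$. Let $\mathbb G=\frac18\mathbb Z\cap[-2P^2\Omega,2P^2\Omega]$.

For each $(c_1,c_2)\in\mathbb G^2$ and each $l\ge3$, look for one $c_l\in\mathbb G$ such that $(E_l,\,c_1o_1+c_2o_2+c_lo_l)$ is accepted. If this succeeds for all $l$, record $\hat\beta=\Omega^{-1}\sum_lc_lo_l$. At most $|\mathbb G|^2$ vectors are recorded.

**Correctness.** Put $R=\Omega^{3/4}$. For fixed $\xi\neq0$, the ratio $|\xi_{E_0}|^2/|\xi|^2$ has distribution function $1-(1-s)^{(D-2)/2}\le Ds$. Hence $\mathbb E\,e^{-|\xi_{E_0}|^2/4}\le4D/|\xi|^2$. By Markov's inequality and the bound on the mass of $\nu$, with probability at least $1-\delta/4$ all $m$ satisfy

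$$2\int_{|\xi-\xi_m|>R}e^{-|(\xi-\xi_m)_{E_0}|^2/4}\,\nu(d\xi)\le\frac{Q\Omega}{\delta R^2}\le\frac\alpha{100}. \tag{B.6}$$

Fix an active $m$, and let $c_1,c_2$ be grid points nearest to the first two coordinates of $\xi_m$. Rounding the $l$-th coordinate gives an accepted pair, so a vector is recorded for $(c_1,c_2)$.

Suppose $|c_l-\langle\xi_m,o_l\rangle|>2R$, and write $c=c_1o_1+c_2o_2+c_lo_l$. Since $|\xi_{E_l}-c|^2\ge\frac12|(\xi-\xi_m)_{E_0}|^2-\frac1{64}$, the region $|\xi-\xi_m|>R$ contributes at most $\alpha/100$ to $I(E_l,c)$, by (B.6). The remaining region contributes at most $2P^4\Omega e^{-R^2/2}\le\alpha/100$. Such a $c_l$ is therefore rejected, and the recorded vector satisfies

$$|\hat\beta-\beta_m|\le2\sqrt D\,\Omega^{-1/4}.$$

Return both signs of $\Gamma^{-1/2}\hat\beta/|\Gamma^{-1/2}\hat\beta|$ for every nonzero recorded vector. One of these is within $Q\Omega^{-1/4}\le\varepsilon$ of $w_m$. ∎

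## Appendix C. Error Bounds

### C.1 Proofs of Theorem 3.4 and Corollary 3.6

*Proof of Theorem 3.4.* Apply Proposition B.1 with accuracy $\varepsilon'=(\varepsilon/4P^2)^2$ and failure probability $\delta/2$. Form a dictionary consisting of $1,z_1,\dots,z_D$ and the functions $\sigma(\langle w,z\rangle+t)$, with $w$ in the list and $t\in\varepsilon'\mathbb Z\cap[-P,P]$.

An active neuron is within $2\varepsilon'$ of a dictionary element. An inactive neuron is within $\sqrt{\varepsilon'}$ of $0$ or of $p_m$, because $\mathbb E(z_1-|t_m|)_+^2\le e^{-t_m^2/2}$. Hence a combination of dictionary elements, with coefficients of $\ell^1$ norm at most $2P^3$, approximates $f$ to within $2P^2\sqrt{\varepsilon'}=\varepsilon/2$.

Up to a constant, the squared error is a quadratic function of the coefficients. It is determined by the inner products of the dictionary elements with each other and with $f$. Estimate these by empirical means over fresh pairs $(Z_i(x_1),v_{i1})$, to accuracy $\varepsilon^2/Q$. The estimated quadratic is convex and, on the $\ell^1$ ball, uniformly within $\varepsilon^2/4$ of the true one.

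Minimize it over the ball to within $\varepsilon^2/4$, for example by projected gradient descent. The resulting squared error is at most $\varepsilon^2$. Affine functions are differences of two ReLUs, so the output has the form (2.1). ∎

*Proof of Corollary 3.6.* Divide the labels of the amplified inputs by $\Lambda$. Since $A$ is linear, their regression function is $f(\Lambda z)/\Lambda$. This is uniformly within $2P^3/\Lambda$ of

$$\sum_ma_m|b_m|\max(\langle w_m,z\rangle,0),\qquad w_m=b_m/|b_m|.$$

This network is bias-free and satisfies Assumption 3.2 with $P^2$ in place of $P$. All its neurons are active, so Proposition B.1 finds all the $w_m$. Now repeat the regression above on the unamplified data. Use the dictionary $\sigma(b\langle w,z\rangle+t)$, with $b$ and $t$ in inverse-polynomial grids of $[-P,P]$. ∎

### C.2 Identifiability

From now on $t_m^2\le2\log P$. Let $p=\langle w,\cdot\rangle+t$ with $|w|=1$ and $|t|\le\sqrt{2\log P}+1$. Let $s\le1/2$, and let $U$ be uniform on $[-s,s]$ and independent of $z_p$. Define

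$$J_{p,s}(F)=\frac2s\,\mathbb E\big[F(z_p+(U+s)w)+F(z_p+(U-s)w)-2F(z_p+Uw)\big].$$

**Lemma C.1.** *$J_{p,s}$ vanishes on affine functions. It is the $L^2(\gamma)$ inner product with an explicit function bounded by $Q/s^2$. For every affine $p'$ with unit gradient,*

$$0\le J_{p,s}(\sigma(p'))\le\frac{Qs}{\operatorname{dist}(p,p')},\qquad|J_{p,s}(\sigma(p'))-1|\le\frac{Q\operatorname{dist}(p,p')}s.$$

*Proof.* Second differences vanish on affine functions. By the bound on $|t|$, each of the three random points has density at most $Q/s$ with respect to $\gamma$. This gives the inner product representation.

The second difference of $\sigma(p')$ lies in $[0,s]$ and vanishes unless $|p'(z_p)|\le2s$. Lemma A.1 gives the first inequality. Finally, $J_{p,s}(\sigma(\pm p))=\frac2s\mathbb E(s-|U|)=1$, and the second inequality follows because $\sigma$ is 1-Lipschitz. ∎

For a tuple $\ell=(\ell_0,\dots,\ell_M)$ of affine functions, put $|\ell|^2=\sum_m\|\ell_m\|^2$.

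**Lemma C.2.** *The function $F=\ell_0+\sum_{m\ge1}\operatorname{sgn}(p_m)\ell_m$ satisfies $|\ell|\le Q\|F\|$.*

*Proof.* For $m\ge1$ write $\ell_m=c_mp_m+\ell_m^\perp$, with $\ell_m^\perp$ constant along $w_m$. Let $U$ be uniform on $(0,s]$, and consider

$$F(z_{p_m}+Uw_m)-F(z_{p_m}-Uw_m).$$

By the density bound above, its $L^2$ norm is at most $Qs^{-1/2}\|F\|$.

The $m$-th summand of $F$ contributes exactly $2\ell_m^\perp(z_{p_m})$, which has norm $2\|\ell_m^\perp\|$. Every other summand contributes at most $2s|\ell|$. For $l\ge1$ there is an additional $2|\ell_l(z_{p_m})|$ on the event $|p_l(z_{p_m})|\le s$. Lemma A.1 and Hölder's inequality give

$$\|\ell_m^\perp\|\le Qs^{-1/2}\|F\|+Qs^{1/4}|\ell|. \tag{C.1}$$

The function $F'=\ell_0+\sum_mc_m|p_m|$ differs from $F$ only by the terms $\operatorname{sgn}(p_m)\ell_m^\perp$. So $\|F'\|$ obeys a bound of the same form.

Choose $m$ maximizing $|c_m|$, and recall that $|p|=2\sigma(p)-p$. For a small inverse power $s'$ of $P$, independent of $s$, Lemma C.1 gives $|c_m|\le|J_{p_m,s'}(F')|\le Q\|F'\|$. It follows that $\|\ell_0\|\le Q\|F'\|$ as well. Altogether $|\ell|\le Qs^{-1/2}\|F\|+Qs^{1/4}|\ell|$. Choose $s$ so that the last coefficient is at most $1/2$. ∎

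Put $\mathsf s_m=\operatorname{sgn}a_m$. For tuples $\theta,\ell$ of affine functions define

$$f_\theta=\theta_0+\sum_{m\ge1}\mathsf s_m|\theta_m|,\qquad L_\theta\ell=\ell_0+\sum_{m\ge1}\mathsf s_m\operatorname{sgn}(\theta_m)\ell_m .$$

Then $f_\theta=L_\theta\theta$, and $f_\theta$ is a ReLU network with $M+2$ neurons. We have $f=f_{\theta^*}$ for $\theta^*_0=\frac12\sum_ma_mp_m$ and $\theta^*_m=\pm\frac12|a_m|p_m$, with any choice of signs. By Lemma C.2, the norm $\|\ell\|_*:=\|L_{\theta^*}\ell\|$ is equivalent to $|\ell|$ up to a factor $Q$.

**Lemma C.3.** *Let $\varrho=1/(21P^2)$. There is a $\|\cdot\|_*$-ball $\mathcal B$ around $\theta^*$, of radius $1/Q$, such that for all $\theta,\theta'\in\mathcal B$ and all $\ell$,*

$$\|(L_\theta-L_{\theta^*})\ell\|\le\varrho\|\ell\|_*,\qquad\|f_\theta-f_{\theta'}-L_{\theta^*}(\theta-\theta')\|\le\varrho\|\theta-\theta'\|_* .$$

*Proof.* Suppose $|\theta-\theta^*|\le r\le1$. The signs of $\theta_m$ and $\theta_m^*$ can differ only if $|\theta^*_m|\le\sqrt r$ or $|\theta_m-\theta_m^*|>\sqrt r$. This has probability at most $Q\sqrt r$. By Hölder's inequality, $\|(L_\theta-L_{\theta^*})\ell\|\le Qr^{1/8}|\ell|$, which proves the first bound. The second follows from

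$$f_\theta-f_{\theta'}=\int_0^1L_{\theta'+s(\theta-\theta')}(\theta-\theta')\,ds.\qquad∎$$

### C.3 Proof of Theorem 3.5(a)

**Initialization.** This stage uses a quarter of the first-stage samples and fails with probability at most $\delta/2$. Choose $r$, then $s$, then $\varepsilon$ as successively much smaller inverse powers of $P$. Run Proposition B.1 with accuracy $\varepsilon$. All neurons are active, since $\varepsilon\le1/P$.

The candidates are the functions $p=\langle w,\cdot\rangle+t$, with $w$ in the list, $t\in\varepsilon\mathbb Z$ and $|t|\le\sqrt{2\log P}+1$. Estimate each $J_{p,s}(f)$ to accuracy $1/(8P)$. Keep $p$ if the estimate has absolute value at least $1/(2P)$. Lemma C.1 has three consequences.

- Each $p_m$ has a candidate within distance $2\varepsilon$. It is kept, because $|J_{p,s}(f)-a_m|\le Q(\varepsilon/s+s)\le1/(4P)$.
- A candidate farther than $r$ from every $p_m$ is discarded, because $|J_{p,s}(f)|\le Qs/r\le1/(4P)$.
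- For a kept candidate near $p_m$, the estimate has sign $\mathsf s_m$. Indeed $J_{p,s}(\sigma(p_m))\ge0$, and the other neurons contribute at most $Qs$.

A maximal $1/(2P)$-separated set of kept candidates therefore contains exactly one $\hat p_m$ per neuron, with $\operatorname{dist}(\hat p_m,p_m)\le r$. Orient $\theta_m^*$ to agree with $\hat p_m$. For $r$ small enough, the tuple

$$\theta^{(0)}=\big(\theta_0^*,\ \tfrac12|a_1|\hat p_1,\ \dots,\ \tfrac12|a_M|\hat p_M\big)$$

lies in $\mathcal B$. The algorithm does not know this tuple, but it knows $L_{\theta^{(0)}}$, which is all the next stage needs.

**One Gauss–Newton step.** Let $\theta\in\mathcal B$. Take $n$ fresh functions with all their second-stage labels, and let $\|\cdot\|_n$ be the empirical norm on these $nn_{\mathcal X}$ observations. Define

$$\theta^+=\arg\min_\ell\|L_\theta\ell-v\|_n .$$

By Lemma C.3, the function $f-L_\theta\theta^*=f_{\theta^*}-f_\theta-L_\theta(\theta^*-\theta)$ has norm at most $2\varrho\|\theta-\theta^*\|_*$. For $n\ge Q/\delta'$, each of the following holds with probability at least $1-\delta'$.

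1. $\|L_\theta\ell\|^2\le2\|L_\theta\ell\|_n^2$ for all $\ell$. To see this, take an orthonormal basis of the range of $L_\theta$. Its elements have fourth moments at most $Q$, by Lemmas C.2 and C.3. Since $Z_i(x_j)\sim\gamma$, the empirical Gram matrix is an average of $n$ i.i.d. matrices with mean $I$ and second moment at most $Q$. Chebyshev's inequality applies.
2. $\|f-L_\theta\theta^*\|_n\le2\varrho\|\theta-\theta^*\|_*/\sqrt{\delta'}$, by Markov's inequality.
3. The empirical projection of the noise onto the range of $L_\theta$ has norm at most $2\varsigma\sqrt{MD/(\delta'nn_{\mathcal X})}$. This is again Markov's inequality, as the range has dimension at most $(M+1)(D+1)\le4MD$.

The function $L_\theta(\theta^+-\theta^*)$ is the empirical projection of $f-L_\theta\theta^*$ plus the noise. Since $\|\ell\|_*\le2\|L_\theta\ell\|$, we obtain

$$\|\theta^+-\theta^*\|_*\le\frac{6\varrho}{\sqrt{\delta'}}\|\theta-\theta^*\|_*+6\varsigma\sqrt{\frac{MD}{\delta'nn_{\mathcal X}}}. \tag{C.2}$$

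**Collecting the bounds.** Put $\bar r=\varsigma\sqrt{MD/(\delta n_{\mathcal U}n_{\mathcal X})}$. Run $P$ steps with $n=\lfloor n_{\mathcal U}/4P\rfloor$ and $\delta'=\delta/(12P)$. In (C.2), the contraction factor is at most $1/P$ and the second term is at most $60P\bar r$. For $n_{\mathcal U}\ge P^C$, this term is below half the radius of $\mathcal B$, so the iterates stay in $\mathcal B$. The resulting error is at most $P^{-P}+90P\bar r$.

Run one more step with $n=\lfloor n_{\mathcal U}/2\rfloor$ and $\delta'=\delta/12$. It returns $\hat\theta$ with

$$\|\hat\theta-\theta^*\|_*\le P^{-P-1}+C\bar r .$$

Together these steps fail with probability at most $\delta/2$. Lemma C.3 gives $\|f_{\hat\theta}-f\|\le2\|\hat\theta-\theta^*\|_*$, and Lemma C.2 gives the parameter bound. Each step is a linear least squares problem with at most $4P^2$ unknowns, which gives the running time. ∎

## Appendix D. Lower Bounds

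### D.1 Proof of Theorem 3.5(b)

Take $\theta_m^*=\frac12|a_m|p_m$. Perturb only the linear parts of $\theta_1,\dots,\theta_M$, and keep $\theta_0=\sum_m\mathsf s_m\theta_m$. This defines an affine space of dimension $MD$ through $\theta^*$, on which $f_\theta=2\sum_m\mathsf s_m\sigma(\theta_m)$.

Let $r=c\varsigma\sqrt{MD/(n_{\mathcal U}n_{\mathcal X})}$. Since $n_{\mathcal U}\ge P^C$, the $\|\cdot\|_*$-ball of radius $r$ in this space lies in $\mathcal B$. Its networks satisfy the assumptions with $2P$, and zero biases remain zero.

By a volume comparison, this ball contains $4^{MD}$ points at mutual distance at least $r/4$. By Lemma C.3, their networks are at mutual distances in $[r/8,4r]$. The Kullback–Leibler divergence between two of the data distributions is

$$\frac{n_{\mathcal U}n_{\mathcal X}\|f_\theta-f_{\theta'}\|^2}{2\varsigma^2}\le8c^2MD .$$

For small $c$, Fano's inequality shows that every estimator has error at least $r/16$, with probability at least $1/4$, on one of these targets. ∎

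### D.2 Proof of Theorem 3.7

Let $u=\sum_{k=1}^DZ_k$, where $Z_k(x)=\zeta_k\cos2\pi kx+\zeta_k'\sin2\pi kx$ and the coefficients are independent standard Gaussians. Let $A$ return the $D$ summands. Then Assumption 3.1 holds with $P=20D^2$, and $\mathbb E[Z(0)V^\top]=0$.

Let $\phi(s)$ be the distance from $s$ to $\mathbb Z$, and put $\phi_w(z)=\phi(2\sqrt D\langle w,z\rangle)$. Define

$$f_w(z)=\phi_w(z)\,\mathbf 1\{2\sqrt D\,|\langle w,z\rangle|\le D\},\qquad G_w(u)(x)=f_w(Z(x)).$$

The function $f_w$ is a sum of $4D+1$ ReLUs. Their output weights have size $2\sqrt D$ or $4\sqrt D$, and their biases lie in $[-\sqrt D/2,\sqrt D/2]$ with spacing $1/(4\sqrt D)$. Thus Assumption 3.2 holds. Moreover, $f_w=\phi_w$ outside a set of Gaussian measure $2e^{-D/8}$.

Write $\phi(s)-\frac14=\sum_{k\ne0}c_ke^{2\pi iks}$, where $\sum|c_k|<\infty$ and $\sum|c_k|^2=1/48$. Then

$$\big\langle\phi_w-\tfrac14,\ \phi_{w'}-\tfrac14\big\rangle=\sum_{k,l\ne0}c_k\overline{c_l}\,e^{-8\pi^2D|kw-lw'|^2}. \tag{D.1}$$

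This equals $\frac1{48}+O(e^{-D})$ if $w=w'$, and $O(e^{-D})$ if $|\langle w,w'\rangle|\le\frac12$. Similarly, $\phi_w$ has mean $\frac14+O(e^{-D})$.

**Part (a).** We use the following result of Li et al. (2024, Section 4), which builds on Bruna et al. (2021) and Song et al. (2021). Let $\phi:\mathbb R\to[-1,1]$ be 1-periodic and 1-Lipschitz. Consider i.i.d. examples $(z,\phi_w(z)+\epsilon)$, with $z\sim\gamma$ and Gaussian noise of inverse-polynomial variance. Suppose a polynomial-time algorithm, for every $w$ and with probability $2/3$, beats the best constant predictor by an inverse-polynomial amount in squared error. Then GapSVP can be solved within polynomial factors in quantum polynomial time.

Take such examples $(z,y)$ with noise variance $\varsigma^2/n_{\mathcal X}$. For each one, draw $z'\sim\gamma$ and form the input with

$$Z_k(x)=z_k\cos2\pi k(x-x_1)+z_k'\sin2\pi k(x-x_1). \tag{D.2}$$

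Give it the labels $y+\epsilon_j-\bar\epsilon$, $j\le n_{\mathcal X}$, where the $\epsilon_j$ are fresh $N(0,\varsigma^2)$ variables with average $\bar\epsilon$. Up to exponentially small total variation distance, this simulates data from $G_w$ with all second-stage samples at $x_1$.

Run the operator learner. To predict at $z$, evaluate $\widehat G(u)(x_1')$ on the input (D.2), built with one fixed fresh draw of $z'$ and of a uniform point $x_1'$ in place of $x_1$. By Markov's inequality, with overall probability at least $0.8$ the squared error is at most $10^{-3}+o(1)$. The variance of $\phi_w$ is $\frac1{48}+o(1)$, so the cited result applies.

**Part (b).** For a small $c>0$, there are at least $\lfloor e^{cD}\rfloor$ unit vectors with pairwise inner products at most $\frac12$ in absolute value. By (D.1), the Gram matrix of the corresponding operators $\phi_w(Z(x))-\frac14$ has bounded norm. Their squared projections onto any space of dimension $n+1$ therefore average at most $C(n+1)e^{-cD}$.

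Apply this to the estimator's space enlarged by the constants. The law of that space does not depend on $w$. Since $\|f_w-\phi_w\|\le Ce^{-D/16}$, the average squared distance from $G_w$ to it is at least $\frac1{48}-C_1(n+1)e^{-c_1D}$. ∎
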